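# Finding the Bottom of the Bias–variance Curve in Matrix Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We observe $Y=X^*+Z\in\mathbb R^{m\times n}$, where $m\le n$, the signal $X^*$ is **arbitrary**, and $Z$ has i.i.d. $\mathcal N(0,\kappa^2)$ entries with $\kappa$ known. The error of the rank-$r$ truncated SVD $Y_{(r)}$ traces a bias–variance curve in $r$. We ask how close to the bottom of this curve a data-driven rank can get. We prove that the rank $\widehat r$ minimizing Stein's unbiased risk estimate satisfies, with high probability,
$$
\|Y_{(\widehat r)}-X^*\|_{\mathrm F}\le \min_{0\le r\le m}\|Y_{(r)}-X^*\|_{\mathrm F}+C\kappa\log n .
$$
The benchmark is the realized error of the best rank in hindsight. The leading constant is one, and the remainder is the size of a single noise entry times a logarithm. No condition on the rank, norm or spectral gaps of $X^*$ is needed. We also prove that, for square matrices, every rank selector has a worst-case remainder of at least $c\kappa\log\log n$. Hence the dimension-free remainder known for nested linear projections cannot be attained for the SVD.

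## 1 Introduction

A user of the truncated SVD has to choose a rank. Kumar et al. (2025) show that, for every signal and every $r$,
$$
\|Y_{(r)}-X^*\|_{\mathrm F}\le(2+\sqrt2)\big(\sqrt r\,\|Z\|+\xi_{(r)}\big),\tag{1}
$$
where $\xi_{(r)}$ is the best rank-$r$ approximation error of $X^*$. They regard finding the single best rank as inherently difficult in finite samples, and suggest a thresholding heuristic. Since (1) describes the error only up to a constant factor, it does not locate the minimum. We ask whether the minimum can be reached in the same assumption-free setting.

Earlier guarantees for rank selection are of two kinds. Penalization and universal thresholding (Bunea et al., 2011; Chatterjee, 2015) allow general signals, but their bounds lose constant factors. The thresholds of Gavish and Donoho (2014) and Donoho et al. (2023) match the best rank exactly, but in a limit where the rank of the signal stays fixed. The analysis of Bigot et al. (2017) also uses a fixed-rank model. Work on signals of proportional rank, such as Troiani et al. (2022), concerns the asymptotics of nonlinear shrinkage. We know of no earlier guarantee for rank selection that has leading constant one and holds for all signals.

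A natural candidate is Stein's unbiased risk estimate (SURE). It was developed for low-rank estimation by Ulfarsson and Solo (2008), Candès et al. (2013), Mukherjee et al. (2015) and Yuan (2016). Hansen (2017) proved that it is unbiased at each fixed rank, and Yang et al. (2026) observed in simulations that its minimizer performs almost as well as the best rank. The general theory of SURE tuning does not explain this. Kneip (1994) treats ordered linear smoothers, and Bellec and Zhang (2021) treat Lipschitz estimators. The truncated SVD is discontinuous, and its SURE has infinite variance.

Our results are the following.

- **Exact oracle inequality.** The SURE rank comes within $C\kappa\log n$ of the best rank in Frobenius norm, for every signal and all dimensions.
- **Uniform ratio optimality.** The ratio of its error to the best error tends to one uniformly over all signals. No deterministic threshold has this property.
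- **Lower bound.** Every selector loses $c\kappa\log\log n$ on some square signal.
- **Methodology.** We obtain exponential deviation bounds for a discontinuous estimator from a change of variables that need not be injective.

### 1.1 Notation

**Matrices.** We write $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. The SVD of the observation is $Y=\sum_{i\le m}y_i\mathbf u_i\mathbf v_i^\top$, and $Y_{(r)}=\sum_{i\le r}y_i\mathbf u_i\mathbf v_i^\top$, with $Y_{(0)}=0$. We put $\lambda_i=y_i^2$ and $\xi_{(r)}^2=\sum_{i>r}\sigma_i^2(X^*)$. The $y_i$ are almost surely distinct and positive.

**Universal constants.** The letters $C,c,n_0$ denote positive universal constants that can change between occurrences.

## 2 Assumption-free rank selection in matrix estimation

We work in the model
$$
Y=X^*+Z\in\mathbb R^{m\times n},\qquad m\le n,\qquad Z_{ij}\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\kappa^2).\tag{2}
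$$
The *excess error* of a rank selector $\check r=\check r(Y)$ is
$$
\mathcal E(\check r)=\|Y_{(\check r)}-X^*\|_{\mathrm F}-\min_{0\le r\le m}\|Y_{(r)}-X^*\|_{\mathrm F}.
$$
We study the following known rule, which has no tuning parameter. Its criterion differs from SURE by the constant $\kappa^2mn$.

> **Algorithm 1: Rank selection by SURE**
>
> **INPUT:** Matrix $Y$; noise level $\kappa$.
>
> For $r=0,\dots,m$, compute $\displaystyle \mathrm{df}(r)=nr+\sum_{i\le r<j}\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}$.
>
> **OUTPUT:** A minimizer $\widehat r$ of $\sum_{i>r}\lambda_i+2\kappa^2\,\mathrm{df}(r)$.

**Theorem 1.** *Under (2), for every $X^*$ and every $u\ge1$, with probability at least $1-e^{-u}$,*
$$
\|Y_{(\widehat r)}-X^*\|_{\mathrm F}\le\min_{0\le r\le m}\|Y_{(r)}-X^*\|_{\mathrm F}+C\kappa(\log n+u).
$$

**Size of the remainder.** Lemma 1 shows that, with high probability, every nonzero rank has error at least $c\kappa\sqrt n$. The remainder is much smaller, which gives a relative bound.

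**Corollary 1.** *Under (2), let $n\ge n_0$. For every $X^*$, with probability at least $1-1/n$,*
$$
\|Y_{(\widehat r)}-X^*\|_{\mathrm F}\le\Big(1+\frac{C\log n}{\sqrt n}\Big)\min_r\|Y_{(r)}-X^*\|_{\mathrm F}.
$$
*Moreover,*
$$
\mathbb E\Big[\|Y_{(\widehat r)}-X^*\|_{\mathrm F}^2-\min_r\|Y_{(r)}-X^*\|_{\mathrm F}^2\Big]\le C\kappa^2\sqrt{mn}\,\log n.\tag{3}
$$

**Proof techniques.** We rescale the top $r$ singular values and compare Gaussian densities. Such inequalities are classical for injective maps (Üstünel and Zakai, 2000). Shrinking the top singular values is not injective, and we bound the number of preimages by counting close pairs of singular values. We control these pairs with a loop equation in the style of Johansson (1998), in which the unknown signal enters with a favorable sign. The resulting spacing bound is related to those of Biane (1997) and Aizenman et al. (2017) for symmetric models. Finally, a barrier argument like that of Batson et al. (2012) locates the minimizers of SURE.

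**Remark 1 (Fixed thresholds fail).** Let $m=n$ and $\kappa=1$, and draw $X^*$ with i.i.d. $\mathcal N(0,v)$ entries. Since $\mathbb E[X^*\mid Y]=vY/(1+v)$,
$$
\mathbb E\big[\|Y_{(r)}-X^*\|_{\mathrm F}^2-\|X^*\|_{\mathrm F}^2\,\big|\,Y\big]=\frac{1-v}{1+v}\sum_{i\le r}\lambda_i .\tag{4}
$$
Consider keeping the singular values above a deterministic threshold. By the quarter-circle law, a threshold below $\sqrt n$ loses $cn^2$ in squared error against $r=0$ when $v=0$. Any other threshold loses $cn^2$ against $r=n$ when $v=3$. This covers the Gavish–Donoho threshold $(4/\sqrt3)\sqrt n$. By (3), Algorithm 1 loses $O(n\log n)$.

**Remark 2 (The noise level is needed).** The cases $(v,\kappa)=(3,1)$ and $(0,2)$ give the same law of $Y$. In the first, a selector $\check r$ loses $\frac12\mathbb E\sum_{i>\check r}\lambda_i$ against $r=n$. In the second, it loses $\mathbb E\sum_{i\le\check r}\lambda_i$ against $r=0$. These add up to at least $2n^2$, so no rule that ignores $\kappa$ satisfies (3).

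## 3 The unavoidable cost of rank selection

For nested deterministic projections, Kneip (1994) shows that SURE attains risk $R^*+C\kappa\sqrt{R^*}+C\kappa^2$, where $R^*$ is the smallest risk in the family. For the truncated SVD of a square matrix, $R^*\le\kappa^2n^2$. The analogous statement would therefore give regret $O(\kappa^2n)$. This is false for every selector.

**Theorem 2 (Minimax lower bound).** *Under (2), let $m=n\ge n_0$. Every rank selector $\check r$ satisfies*
$$
\sup_{X^*}\Big\{\mathbb E\|Y_{(\check r)}-X^*\|_{\mathrm F}^2-\min_r\mathbb E\|Y_{(r)}-X^*\|_{\mathrm F}^2\Big\}\ge c\kappa^2n\log\log n
$$
*and*
$$
\sup_{X^*}\mathbb E\,\mathcal E(\check r)\ge c\kappa\log\log n .
$$

**Source of the loss.** At $v=1$, the curve (4) is flat. We perturb this prior along $\Lambda\asymp\log n$ Chebyshev modes of the spectrum. This creates a narrow dip of depth about $n\log\Lambda$ whose position cannot be identified from $Y$.

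**Tightness.** Theorems 1 and 2 place the minimax excess error for square matrices between $c\kappa\log\log n$ and $C\kappa\log n$. We do not close this gap.

## 4 Discussion

Under Gaussian noise of known level, one SVD gives enough information to reach the bottom of the bias–variance curve, up to a logarithmic multiple of $\kappa$. This holds for every signal, and some growing factor is necessary.

**Future work.** *(i) The exact rate.* It is open whether a smoothed version of SURE attains $\kappa\log\log n$. *(ii) Other noise.* Our changes of variables use the Gaussian density, whereas (1) holds for any noise. *(iii) Tensors.* Theorem 1 applies to the truncation of any single unfolding. It does not cover the joint choice of three Tucker ranks for the one-step HOSVD of Kumar et al. (2025).

---

# Supplementary Materials

By scaling, we take $\kappa=1$, and we write $X=X^*$. Let $L(r)=\|Y_{(r)}-X\|_{\mathrm F}^2$, let $r^*$ minimize $L$, and put $L^*=L(r^*)$. Fix $\epsilon=1/100$ and define
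$$
\alpha_i=\log y_i,\qquad K_{ij}=\frac{\lambda_i+\lambda_j}{\lambda_i-\lambda_j}=\coth(\alpha_i-\alpha_j),\qquad N(a,\eta)=\#\{i:|\alpha_i-a|\le\eta\}.
$$
We often use $1/x\le\coth x\le1+1/x$ for $x>0$.

Let $w_s(K)=s^{-1}\log(1+sK)$ for $s>0$, and $w_0(K)=K$. Then $K-sK^2/2\le w_s(K)\le K$ for $K\ge0$. Define
$$
\mathrm{df}_s(r)=nr+\sum_{i\le r<j}w_s(K_{ij}),\qquad S_s(r)=\sum_{i>r}\lambda_i+2\,\mathrm{df}_s(r),\qquad Q_s(r)=\sum_{i\le r<j}\min\{1,s^2K_{ij}^2\}.
$$
Thus $\widehat r$ minimizes $S_0$, and $S_s\le S_0$.

Given $s$ and $u$, call a rank $0<r<m$ **$\rho$-regular** if $\lambda_{r+1}\le8n$ and the point $a_r=\frac12\log\min\{\lambda_r,8n\}$ satisfies
$$
N(a_r,\eta)\le C_0(\rho\eta+\sqrt u)\qquad\text{for all }\eta\in[s,\epsilon/8].
$$
Here $C_0$ is the universal constant in (5) below. For such a rank, $\alpha_{r+1}\le a_r\le\alpha_r$. The ranks $0$ and $m$ count as $\rho$-regular for every $\rho$.

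## A Proofs in Section 2

**Proof of Theorem 1.** It suffices to show, for $u\ge\max\{1,\log n\}$, that $\mathcal E(\widehat r)\le Cu$ with probability at least $1-Cn^3e^{-u}$.

We have $\|Y-Y_{(\widehat r)}\|_{\mathrm F}^2\le S_0(\widehat r)\le S_0(m)=2mn$. Hence $\sqrt{L(\widehat r)}\le\sqrt{2mn}+\|Z\|_{\mathrm F}\le3n+\sqrt{2u}$ with probability at least $1-e^{-u}$. We may therefore assume that $n$ exceeds any given constant and that $u\le10^{-5}n$. Define
$$
k_0=\sum_i\min\Big\{1,\frac{\sigma_i^2(X)}n\Big\}=\min_r\Big\{r+\frac{\xi_{(r)}^2}n\Big\},\qquad k=\max\Big\{1,k_0,\frac{u^2}n\Big\},\qquad s=\frac1{\sqrt{kn}} .
$$
These quantities are deterministic, with $1/n\le s\le n^{-1/2}$ and $u\le1/s$.

**Step 1 (The good event).** With probability at least $1-Cn^3e^{-u}$, all of the following hold:

- the conclusions of Lemma 1;
- $\|Z\|\le1.01(\sqrt n+\sqrt m)$ and $\|Z\|_{\mathrm F}\ge0.99\sqrt{mn}$;
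- $\alpha_m\ge-u$;
- for all $a\in[-u,\frac12\log(8n)]$ and $\eta\in[s,\epsilon/8]$,
$$
N(a,\eta)\le C_0\big(\eta\sqrt{nN(a,2\epsilon)}+\sqrt u\big).\tag{5}
$$

The second item is standard Gaussian concentration. For the third, let $d_i$ be the distance from row $i$ of $Y$ to the span of the other rows. Then $y_m^{-2}\le\sum_id_i^{-2}$ and $\mathbb P(d_i\le t)\le t$, so $\mathbb P(y_m\le e^{-u})\le m^{3/2}e^{-u}$. For the fourth, apply Lemma 2 on a grid of centers with spacing $s$ and at the dyadic radii in $[2s,\epsilon/2]$. There are at most $Cn^3$ such pairs. Each interval in (5) lies in a grid interval of radius at most $4\eta$ whose center is within $s$ of $a$.

We work on this event. By (1), $L^*\le Ckn=C/s^2$.

**Step 2 (Minimizers are regular).** Suppose that $r$ minimizes $S_s$ or $S_0$, and that
$$
S_s(r)\le S_s(r^*)+C_1u/s.\tag{6}
$$
We claim that, with constants depending only on $C_1$,
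$$
r\text{ is }(C/s)\text{-regular},\qquad L(r)\le L^*+Cu/s,\qquad Q_s(r)\le Cu.\tag{7}
$$

Lemma 1(b) at $r$ and $r^*$, together with (6), gives
$$
(1-Cs)L(r)\le(1+Cs)L^*+C\big(Q_s(r)+u\big)/s .
$$
If $r$ is $\rho$-regular, then Lemmas 4(a) and 1(a) give
$$
Q_s(r)\le C\big(s^2\rho^2\log n+u+s^2L(r)\big).\tag{8}
$$
Since $sL^*\le C/s$, it follows that
$$
L(r)\le L^*+C\big(s\rho^2\log n+u/s\big).\tag{9}
$$
By (8) and (9), the first assertion of (7) implies the other two. To prove the first, we may assume $0<r<m$. By Lemma 3(a) and (5), it is enough to show that $N(a_r,2\epsilon)\le Ck$.

Let $\delta$ be a small constant. If $k>\delta m$, the trivial bound $N(a_r,2\epsilon)\le m$ suffices. Suppose that $k\le\delta m$. The trivial bound shows that $r$ is $\sqrt{mn}$-regular, so (9) gives
$$
L(r)\le C\big(\delta+n^{-1/2}\log n\big)mn .
$$
For small $\delta$ and large $n$, Lemma 1(a) now gives $r\le10^{-6}m$. Also,
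$$
\sum_{l>r}\lambda_l\ge\big(\|Z\|_{\mathrm F}-\sqrt{L(r)}\big)^2\ge0.95\,mn .
$$
Lemma 3(b) yields $e^{a_r}\ge1.05(\sqrt n+\sqrt m)$. Every index counted by $N(a_r,2\epsilon)$ therefore has $y_i\ge1.02(\sqrt n+\sqrt m)$. By Weyl's inequality, it has $\sigma_i(X)\ge0.01\sqrt n$. There are at most $10^4k_0$ such indices, which proves (7).

**Step 3 (From $S_s$ to SURE).** Let $\widetilde r$ minimize $S_s$. It satisfies (6) with $C_1=0$, and hence (7). Lemma 4(b) gives
$$
S_s(\widehat r)\le S_0(\widehat r)\le S_s(\widetilde r)+Cu/s\le S_s(r^*)+Cu/s .
$$
So Step 2 applies to $\widehat r$, and $L(\widehat r)\le L^*+Cu/s$.

**Step 4 (Conclusion).** We may assume that $\widehat r\ne r^*$ and $L(\widehat r)>u^2$. One of the two ranks is then nonzero. Since $L(\widehat r)\ge L^*$, Lemma 1(a) gives $L(\widehat r)\ge cn\max\{1,k_0\}$. Thus $L(\widehat r)\ge c/s^2$, and
$$
\mathcal E(\widehat r)\le\frac{L(\widehat r)-L^*}{\sqrt{L(\widehat r)}}\le Cu.\qquad\blacksquare
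$$

**Proof of Corollary 1.** Apply Theorem 1 and Lemma 1 with $u=C\log n$. If $\widehat r\ne r^*$, then $L(\widehat r)\ge cn$ as in Step 4. Hence $\sqrt{L^*}\ge\sqrt{cn}-C\log n$, and the first claim follows. For (3), the bound $L^*\le L(m)=\|Z\|_{\mathrm F}^2$ gives
$$
L(\widehat r)-L^*\le\mathcal E(\widehat r)\big(2\|Z\|_{\mathrm F}+\mathcal E(\widehat r)\big).
$$
Theorem 1 gives $\mathbb E\,\mathcal E(\widehat r)^2\le C\log^2n$. Now apply the Cauchy–Schwarz inequality. $\blacksquare$

## B Proofs in Section 3

Let $\gamma$ be the standard Gaussian law on $\mathbb R^{n\times n}$. Let $P_t$ be the Ornstein–Uhlenbeck semigroup, with generator $\mathcal L=\Delta-\langle G,\nabla\rangle$. Write $W_1,W_2$ for Wasserstein distances. We use the following standard facts (Bakry et al., 2014).

- **(G1)** The operator $\mathcal L$ acts as $-j$ on the $j$th Hermite space, where $\mathbb E\|\nabla f\|_{\mathrm F}^2=j\,\mathbb Ef^2$. Also, $\nabla P_t=e^{-t}P_t\nabla$.
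- **(G2)** Tilting $\mathcal N(G,vI)$, $v\le1$, by $e^h$ with $\|\nabla h\|_{\mathrm F}\le A$ moves it by at most $A$ in $W_2$. This combines Talagrand's inequality with the logarithmic Sobolev inequality.
- **(G3)** For Lipschitz $h$ and $p_t=P_te^h/\mathbb E_\gamma e^h$,
$$
\mathrm{KL}(p_{t_0}\gamma\,\|\,\gamma)=\int_{t_0}^\infty\mathbb E_{p_t\gamma}\|\nabla\log p_t\|_{\mathrm F}^2\,dt,\qquad \mathrm{Var}_\gamma(P_{t_0}h)=2\int_{t_0}^\infty\mathbb E_\gamma\|\nabla P_th\|_{\mathrm F}^2\,dt .
$$

For a matrix $G$, put $x_i=\sigma_i(G)/\sqrt n$ and $\mu_G=\frac1{2n}\sum_i(\delta_{x_i}+\delta_{-x_i})$. Let $\mu$ be the semicircle law on $[-2,2]$. For $G\sim\gamma$, the distribution functions of $\mathbb E\mu_G$ and $\mu$ differ by at most $Cn^{-c}$ uniformly (Bai, 1993; Götze and Tikhomirov, 2010). By interlacing and the Efron–Stein inequality over rows, the distribution function of $\mu_G$ has variance at most $C/n$ at each point. With the Gaussian tail bound for $\|G\|$, this gives
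$$
\mathbb E_\gamma W_1(\mu_G,\mu)\le Cn^{-c}.\tag{10}
$$

**Proof of Theorem 2.** Put $\Lambda=\lfloor c_0\log n\rfloor$. Call a quantity *negligible* if it is $O(C^\Lambda n^{-c})$. We choose $c_0$ so small that all negligible quantities below tend to zero.

**Step 1 (Approximate eigenfunctions).** Let $T_j,U_j$ be the Chebyshev polynomials. Fix a smooth even cutoff that equals one on $[-3,3]$ and vanishes outside $[-4,4]$. For $1\le\ell\le\Lambda$, let $f_\ell$ be $T_{2\ell}(x/2)$ times this cutoff, and put $\Gamma_\ell(G)=\sum_if_\ell(x_i)$. Let $\Gamma_\ell^\circ$ be the projection of $\Gamma_\ell$ on the Hermite space of degree $2\ell$. We show that
$$
\mathbb E_\gamma\|\nabla(\Gamma_\ell-\Gamma_\ell^\circ)\|_{\mathrm F}^2\quad\text{and}\quad \mathrm{Var}_\gamma(\Gamma_\ell^\circ)-\ell/2\quad\text{are negligible.}\tag{11}
$$
This is a quantitative form of the known diagonalization by Chebyshev polynomials (Johansson, 1998; Cabanal-Duvillard, 2001).

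Since $\mathbb P(x_1>3)\le e^{-n/2}$ and $\mathbb Ex_1^p\le C^p$ for $p\le n$, removing the cutoff changes the gradient negligibly in $L^2(\gamma)$. In this step we may thus use $f(x)=T_{2\ell}(x/2)$. The divergence formula for spectral functions (Candès et al., 2013, eq. (9)) gives
$$
\mathcal L\Gamma_\ell=n\iint f'[x,y]\,d\mu_G\,d\mu_G-n\int xf'\,d\mu_G+\frac12\int\Big(f''-\frac{f'}x\Big)d\mu_G ,
$$
where $f'[x,y]=(f'(x)-f'(y))/(x-y)$. We have $f'(x)=\ell\,U_{2\ell-1}(x/2)$ and $\int f'[x,y]\,d\mu(y)=\ell\,U_{2\ell-2}(x/2)$. Therefore
$$
2\int f'[x,y]\,d\mu(y)-xf'(x)=-2\ell f(x).
$$
Put $\bar\nu=\mathbb E\mu_G-\mu$ and $\nu=\mu_G-\mathbb E\mu_G$. Up to an additive constant,
$$
(\mathcal L+2\ell)\Gamma_\ell=n\iint f'[x,y]\,d(2\bar\nu+\nu)\,d\nu+\frac12\int\Big(f''-\frac{f'}x\Big)d\nu .
$$
The integrands are polynomials whose coefficients have absolute sum at most $C^\ell$. For $p\le4\Lambda$, the $p$th moment of $\bar\nu$ is $O(C^pn^{-c})$. The $p$th moment of $\nu$ has gradient of norm at most $px_1^{p-1}/n$. By the Gaussian Poincaré inequality in $L^4$, its $L^4$ norm is $O(C^p/n)$. Hence $(\mathcal L+2\ell)\Gamma_\ell$ has negligible variance.

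The first part of (11) follows from (G1), because $j\le(2\ell+1)(j-2\ell)^2$ for $j\ne2\ell$. The second follows from (G1) and
$$
\mathbb E_\gamma\|\nabla\Gamma_\ell\|_{\mathrm F}^2=\int (f')^2\,d(\mu+\bar\nu),\qquad \int(f')^2\,d\mu=\ell^2 .
$$

**Step 2 (The priors).** For $\theta\in[\pi/8,3\pi/8]$, define
$$
H=-\sum_{\ell=1}^{\Lambda}\frac{\cos2\ell\theta}{\ell}\,\Gamma_\ell,\qquad h=-\sum_{\ell=1}^{\Lambda}2^\ell\,\frac{\cos2\ell\theta}{\ell}\,\Gamma_\ell .
$$
The matrix $\nabla\Gamma_\ell(G)$ is the off-diagonal block of $n^{-1/2}f_\ell'$ applied to the symmetric dilation of $G/\sqrt n$. A Lipschitz scalar function keeps its Lipschitz constant on symmetric matrices in Frobenius norm. So, for some $A\le C^\Lambda$, both $\nabla h$ and $\nabla H$ are bounded by $A$ and are $(A/n)$-Lipschitz.

Under $\mathbb P_\theta$, draw $X$ from $\gamma$ tilted by $e^h$. Then $G=Y/\sqrt2$ has law $p_{t_0}\gamma$, where $e^{-t_0}=1/\sqrt2$. The matrix $e^t\nabla\log p_t(G)$ is the mean of $\nabla h$ under $\mathcal N(e^{-t}G,(1-e^{-2t})I)$ tilted by $e^h$. By (G2), uniformly in $G$,
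$$
\|\nabla\log p_t-\nabla P_th\|_{\mathrm F}\le e^{-t}A^2/n .\tag{12}
$$
Also $\|\nabla\log p_t\|_{\mathrm F}\le e^{-t}A$, so $W_2(p_t\gamma,\gamma)\le A$. The field $\nabla P_th$ is bounded by $e^{-t}A$ and is $(e^{-2t}A/n)$-Lipschitz. The two integrands in (G3) therefore differ by $O(e^{-2t}A^3/n)$.

Since $P_{t_0}\Gamma_\ell^\circ=2^{-\ell}\Gamma_\ell^\circ$, the bound (11) shows that $\nabla(P_{t_0}h-H)$ is negligible in $L^2(\gamma)$. Using (G3), the Poincaré inequality, (11) and the orthogonality of the $\Gamma_\ell^\circ$, we obtain
$$
\mathrm{KL}(p_{t_0}\gamma\,\|\,\gamma)=\tfrac12\mathrm{Var}_\gamma(H)+o(1)\le\tfrac14\log\Lambda+C.\tag{13}
$$
The field $\nabla(P_{t_0}h-H)$ is $(2A/n)$-Lipschitz, and $W_1(\mu_G,\mu)$ is $(1/n)$-Lipschitz in $G$. Couple $p_{t_0}\gamma$ with $\gamma$ and use (10) and (12). This shows that
$$
\mathbb E_\theta\|\nabla\log p_{t_0}(G)-\nabla H(G)\|_{\mathrm F}^2\quad\text{and}\quad\mathbb E_\theta W_1(\mu_G,\mu)\quad\text{are negligible.}\tag{14}
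$$

**Step 3 (The posterior curve).** Tweedie's formula gives $\mathbb E_\theta[X\mid Y]=Y/2+\nabla\log p_{t_0}(G)/\sqrt2$. Hence
$$
\mathbb E_\theta[L(r)-L(0)\mid Y]=-2\langle\nabla\log p_{t_0}(G),G_{(r)}\rangle .
$$
Define $\vartheta_r\in[0,\pi/2]$ by $\frac4\pi\int_0^{\vartheta_r}\sin^2\vartheta\,d\vartheta=r/n$. Use the quantile coupling of $\mu_G$ and $\mu$, and substitute $x=2\cos\vartheta$. Uniformly in $r$,
$$
\frac1n\langle\nabla\Gamma_\ell,G_{(r)}\rangle=\frac1n\sum_{i\le r}x_if_\ell'(x_i)=\frac{4\ell}\pi\int_0^{\vartheta_r}\sin2\vartheta\,\sin2\ell\vartheta\,d\vartheta+O\big(C^\ell W_1(\mu_G,\mu)\big).
$$
After integration by parts, the main term is $-\frac2\pi\sin2\vartheta_r\cos2\ell\vartheta_r+O(1/\ell)$. For $\vartheta\in[0,\pi/2]$, the standard estimate for partial sums of $\sum_\ell\ell^{-1}\cos\ell x$ gives
$$
\sum_{\ell=1}^{\Lambda}\frac{\cos2\ell\theta\,\cos2\ell\vartheta}\ell=\frac12\log\min\Big\{\Lambda,\frac1{|\theta-\vartheta|}\Big\}+O(1).
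$$
Combine these estimates with (14) and $\mathbb E_\theta\|G\|_{\mathrm F}^2\le Cn^2$. We find
$$
\mathbb E_\theta[L(r)-L(0)\mid Y]=-\frac{2n}\pi\,\psi_\theta(\vartheta_r)+R_r,\qquad \mathbb E_\theta\max_r|R_r|\le Cn,\tag{15}
$$
where $\psi_\theta(\vartheta)=\sin(2\vartheta)\log\min\{\Lambda,|\theta-\vartheta|^{-1}\}$.

**Step 4 (The dip cannot be located).** Choose a deterministic $r_\theta$ with $|\vartheta_{r_\theta}-\theta|\le C/n$. For large $n$,
$$
\psi_\theta(\vartheta_{r_\theta})\ge0.7\log\Lambda,\qquad \psi_\theta(\vartheta_{r_\theta})\ge\max_\vartheta\psi_\theta(\vartheta)-1 .
$$
On the other hand, $\psi_\theta(\vartheta)\le0.5\log\Lambda$ when $|\vartheta-\theta|>\Lambda^{-1/2}$. By (15),
$$
\mathbb E_\theta[L(\check r)-L(r_\theta)]\ge cn\log\Lambda\cdot\mathbb P_\theta\big(|\vartheta_{\check r}-\theta|>\Lambda^{-1/2}\big)-Cn .
$$
Take at least $c\sqrt\Lambda$ values of $\theta$ spaced $3\Lambda^{-1/2}$ apart. By (13) and Fano's inequality, the probability above is at least $1/2-o(1)$ for one of them. For that value,
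$$
\mathbb E_\theta[L(\check r)-L(r_\theta)]\ge cn\log\log n .
$$
A supremum over $X$ dominates a prior average, so the first claim follows.

For the second claim, put $V=\|X\|_{\mathrm F}+\|Y\|_{\mathrm F}$, so that $L(r)\le V^2$ for all $r$. Separating the cases $V\le6n$ and $V>6n$ gives
$$
L(\check r)-L^*\le12n\,\mathcal E(\check r)+4(V-3n)_+^2 .
$$
By (G2) and Gaussian concentration, $\mathbb E_\theta(V-3n)_+^2\le C(1+A^2)=o(n)$. Hence $\mathbb E_\theta\,\mathcal E(\check r)\ge c\log\log n$. $\blacksquare$

## C Auxiliary results

### C.1 Deviation bounds

In SVD coordinates, Lebesgue measure is proportional to $\prod_iy_i^{n-m}\prod_{i<j}|y_i^2-y_j^2|\,dy$ times the uniform measure on the singular vectors. In terms of $\alpha$, the first factor is proportional to
$$
e^{n\sum_i\alpha_i}\prod_{i<j}|\sinh(\alpha_i-\alpha_j)|\,d\alpha .\tag{16}
$$
It vanishes only linearly when two singular values meet. This is why $\mathrm{df}(r)$ has infinite variance for $0<r<m$.

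**Lemma 1.** *Let $0<s\le1/4$ and $1\le u\le n/2$. With probability at least $1-Cne^{-u}$, for all $0\le r\le m$:*

*(a)* $L(r)\ge c\big(rn+\xi_{(r)}^2\big)$;

*(b)* $\displaystyle-C\Big(sL(r)+\frac{Q_s(r)+u}s\Big)\le S_s(r)-\|Z\|_{\mathrm F}^2-L(r)\le C\Big(sL(r)+\frac us\Big).$

**Proof.** By a union bound, it suffices to treat a fixed $r$ with failure probability $Ce^{-u}$. Put $D=Y_{(r)}-X$ and $L=\|D\|_{\mathrm F}^2$. Since $Y-Y_{(r)}=Z-D$, the middle expression in (b) equals $2(\mathrm{df}_s(r)-\langle Z,D\rangle)$.

**Step 1 (Change of variables).** Consider $\Phi_t(Y)=Y+(e^t-1)D$ on the set of matrices with distinct positive singular values. Up to a fixed translation, this map adds $t$ to $\alpha_1,\dots,\alpha_r$. By (16), its absolute Jacobian is
$$
J_t=e^{tnr}\prod_{i\le r<j}|\cosh t+K_{ij}\sinh t| .
$$
Let $M_t$ be the number of preimages of $\Phi_t(Y)$. The map replaces $Z$ by $Z+(e^t-1)D$. The area formula therefore gives $\mathbb Ee^{F_t}\le1$, where
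$$
F_t=\log J_t-\log M_t-(e^t-1)\langle Z,D\rangle-\tfrac12(e^t-1)^2L .
$$
In particular, $\mathbb P(F_t>u)\le e^{-u}$. For $t>0$, the rescaled singular values remain the largest ones, so $M_t=1$.

Now let $t<0$. Almost surely the singular values are still distinct after rescaling. A preimage is then specified by the set $I$ of $r$ components that it rescales, where components carry their labels from $Y$. If $i\le r<j$, $i\notin I$ and $j\in I$, then this preimage has log singular values $\alpha_i+t$ and $\alpha_j-t$ at these labels. The latter must be larger, so $\alpha_i-\alpha_j<2|t|$. The set of such pairs $(i,j)$ determines $I$. Hence, for $-2s\le t<0$,
$$
\log_2M_t\le\#\{(i,j):i\le r<j,\ \alpha_i-\alpha_j<4s\}\le16\,Q_s(r).\tag{17}
$$

**Step 2 (Part (a)).** The Eckart–Young theorem gives $L\ge\xi_{(r)}^2$. With probability $1-Ce^{-u}$, we have $\|Z\|\le3\sqrt n$ and $|\langle Z,X_{(r)}-X\rangle|\le\sqrt{2u}\,\xi_{(r)}$. The matrix $Y_{(r)}-X_{(r)}$ has rank at most $2r$ and Frobenius norm at most $2\sqrt L$. Therefore
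$$
|\langle Z,D\rangle|\le C\sqrt{(nr+u)L}.
$$
For $r\ge1$, the event $F_{\log2}\le u$ gives $nr\log2\le C\sqrt{nrL}+L/2+n/2$. Hence $L\ge cnr$, which proves (a). It follows that $|\langle Z,D\rangle|\le C(L+u)$ for every $r\ge0$. Thus, for $|t|\le2s$,
$$
F_t=\log J_t-\log M_t-t\langle Z,D\rangle+O\big(s^2(L+u)\big).\tag{18}
$$

**Step 3 (Part (b)).** Since $\log J_s\ge s\,\mathrm{df}_s(r)$, the upper bound follows from (18) and the event $F_s\le u$.

For the lower bound, let $\mathrm{av}$ denote the average over $\tau\in[s,2s]$. By Jensen's inequality, $\mathbb E\exp(\mathrm{av}\,F_{-\tau})\le1$. So $\mathrm{av}\,F_{-\tau}\le u$ with probability at least $1-e^{-u}$. For $K>0$, we claim that
$$
\mathrm{av}\,\log|1-K\tanh\tau|\ge-\tfrac32s\,w_s(K)-C\min\{1,s^2K^2\}.
$$
If $sK\le1/4$, use $\log(1-K\tau)\ge-K\tau-K^2\tau^2$ and $K\le w_s(K)+sK^2/2$. If $sK>1/4$, the map $\tau\mapsto K\tanh\tau$ has derivative at least $1/(8s)$. The left side is then at least $8\int_{-1}^1\log|x|\,dx=-16$. This proves the claim.

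Since $\cosh\tau\ge1$, we obtain $\mathrm{av}\,\log J_{-\tau}\ge-\frac32s\,\mathrm{df}_s(r)-CQ_s(r)$. With (17) and (18), this gives
$$
\tfrac32s\big(\langle Z,D\rangle-\mathrm{df}_s(r)\big)\le C\big(u+Q_s(r)+s^2L\big).\qquad\blacksquare
$$

**Lemma 2.** *Fix $a$ with $e^{2a}\le8n$, and let $0<\eta\le\epsilon/2$ and $u\ge1$. For every $X$, with probability at least $1-4e^{-u}$,*
$$
N(a,\eta)\le C\big(\eta\sqrt{nN(a,\epsilon)}+\sqrt u\big).
$$

**Proof.** On $\{\alpha_1>\dots>\alpha_m\}$, the density of $\alpha$ is proportional to (16) times $\exp(\Psi(\alpha)-\frac12\sum_i\lambda_i)$. Here $e^\Psi$ is the average of $\exp(\sum_iy_i\mathbf u_i^\top X\mathbf v_i)$ over uniform singular vectors.

As a function of $y$, $\Psi$ is convex, symmetric, and even in each coordinate. It is therefore nondecreasing in each $y_i>0$. So it is also convex and symmetric in $\alpha$. Consequently, the derivatives $b_i=\partial\Psi/\partial\alpha_i$ satisfy $b_1\ge\dots\ge b_m$. We use nothing else about $X$.

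**Step 1 (A test function).** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-\epsilon/2,\epsilon/2]$ and vanishes outside $(-\epsilon,\epsilon)$. Put
$$
g(x)=\frac{\chi(x)}{x-\mathrm i\eta},\quad x_i=\alpha_i-a,\quad g_i=g(x_i),\quad \Sigma=\sum_ig_i,\quad B=\operatorname{Im}\Sigma,\quad M=N(a,\epsilon).
$$
Then $N(a,\eta)\le2\eta B$, $\ \eta B\le M$, and $\sum_i|g_i|^2\le B/\eta$.

The function $q(x)=g(x)-1/(x-\mathrm i\eta)$ is bounded and Lipschitz with universal constants, and $\operatorname{Im}q=O(\eta)$. Since $\eta|g|\le1$, the divided differences of $g$ satisfy
$$
g[x,x']=-g(x)g(x')+g(x)h(x')+g(x')h(x)+O(1),\tag{19}
$$
with the bounded real function $h=\operatorname{Re}q$. The $O(1)$ term vanishes when both $|x|,|x'|\ge\epsilon$, because all other terms do.

The function $\coth x-1/x$ is odd, bounded and Lipschitz, and $|xg(x)|\le1$. Hence $(g(x)-g(x'))\coth(x-x')$ has an expansion of the same form, with $h(x)$ replaced by $h(x)-\coth x+1/x$. Define
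$$
\mathcal A(\phi)=\sum_i\phi'(x_i)+\sum_{i<j}\big(\phi(x_i)-\phi(x_j)\big)K_{ij}+\sum_i(n-\lambda_i+b_i)\phi(x_i).
$$
Sum the expansions and use $|(\lambda_i-e^{2a})g_i|\le Cn$. For a real random variable $\zeta$, we get
$$
\mathcal A(g)=-\tfrac12\Sigma^2+\zeta\Sigma+\sum_ib_ig_i+O(Mn+B/\eta).\tag{20}
$$

**Step 2 (Concentration).** Let $\phi$ be one of $\pm\operatorname{Re}g$ and $\pm\operatorname{Im}g$. Put $t=\delta\eta^2$, where $\delta$ is a small constant. Then $|t\phi'|\le1/2$ and $|t\phi|\le1$. So $\alpha_i\mapsto\alpha_i+t\phi(x_i)$ is a diffeomorphism of the ordered region, and its Jacobian times the density ratio has expectation one.

By Taylor's theorem and the convexity of $\Psi$, the logarithm of this product is at least $t\mathcal A(\phi)-Ct^2V$, where
$$
V=\sum_{i\le j}\phi[x_i,x_j]^2+n\sum_i\phi(x_i)^2 .
$$
By (19), $\eta^2V\le C(B^2+Mn)$. Markov's inequality for the four choices of $\phi$ gives, with probability at least $1-4e^{-u}$,
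$$
|\mathcal A(g)|\le C\delta(B^2+Mn)+\frac{2u}{\delta\eta^2}.\tag{21}
$$

**Step 3 (Removing the signal).** For $i<j$, the number $\operatorname{Im}(g_i\bar g_j)$ is a nonnegative multiple of $x_j-x_i<0$. Therefore
$$
\operatorname{Im}\Big(\bar\Sigma\sum_ib_ig_i\Big)=\sum_{i<j}(b_i-b_j)\operatorname{Im}(g_i\bar g_j)\le0 .
$$
Multiply (20) by $\bar\Sigma$ and take imaginary parts. The term containing $\zeta$ disappears. With (21), we obtain
$$
\tfrac12B^2\le\tfrac12|\Sigma|B\le C\delta B^2+C(Mn+B/\eta)+\frac{2u}{\delta\eta^2}.
$$
For small $\delta$, this gives $B^2\le C(Mn+u/\eta^2)$. Finally, use $N(a,\eta)\le2\eta B$. $\blacksquare$

### C.2 Deterministic properties of the criterion

**Lemma 3.** *Let $0\le s\le1/100$, and let $r$ minimize $S_s$.*

*(a) If $r<m$, then $\lambda_{r+1}\le8n$.*

*(b) If $1\le r\le10^{-6}m$ and $\sum_{l>r}\lambda_l\ge0.95\,mn$, then $y_r\ge1.05(\sqrt n+\sqrt m)$.*

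**Proof.** (a) For $q>r$, the inequalities $S_s(q)\ge S_s(r)$ and $0\le w_s(K)\le K$ imply
$$
\sum_{r<i\le q}(\lambda_i-2n)\le2\sum_{r<i\le q<j}K_{ij}.
$$
For $z>\lambda_{r+1}$, put $\phi_i=1/(z-\lambda_i)$ for $r<i\le m$, and $\phi_{m+1}=0$. Let $F=\sum_{i>r}\phi_i$ and $p=m-r$. Multiply the inequality by $\phi_q-\phi_{q+1}\ge0$ and sum over $q$:
$$
(z-2n)F-p\le2\sum_{r<i<j}(\lambda_i+\lambda_j)\phi_i\phi_j\le2(zF-p)F .
$$
By continuity, we can choose $z$ with $2zF^2=p$. The inequality becomes $(\sqrt z-\sqrt{2p})^2\le2n$. Hence $\lambda_{r+1}<z\le8n$.

(b) For $j\le r<l$, we have $K_{jl}\ge1+2\lambda_l/\lambda_j$, and the right side is at most $3$. Since $w_s$ is increasing, $w_s(K_{jl})\ge0.98(1+2\lambda_l/\lambda_j)$. Therefore
$$
\omega_j:=\sum_{l>r}w_s(K_{jl})\ge0.9m\Big(1+\frac{2n}{\lambda_j}\Big)\ge0.9m\Big(2-\frac{\lambda_j}{8n}\Big).
$$
Put $\Theta=2n+2.5m$ and $A=1+0.225m/n$. Since $A\Theta\le2n+3.6m$, we get $\lambda_j-2n-2\omega_j\le A(\lambda_j-\Theta)$. For $0\le q<r$,
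$$
0\le S_s(q)-S_s(r)=\sum_{q<j\le r}(\lambda_j-2n-2\omega_j)+2\sum_{i\le q<j\le r}w_s(K_{ij}).
$$
As $A\ge1$, it follows that
$$
\sum_{q<j\le r}(\lambda_j-\Theta)+2\sum_{i\le q<j\le r}K_{ij}\ge0 .
$$
For $0<z<\lambda_r$, put $\phi_j=1/(\lambda_j-z)$ for $1\le j\le r$, and $\phi_0=0$. Let $F=\sum_{j\le r}\phi_j$. Multiply by $\phi_{q+1}-\phi_q\ge0$ and sum over $q$:
$$
r+(z-\Theta)F+2(r+zF)F\ge0 .
$$
Choose $z$ with $2zF^2=r$. This gives $\Theta\le(\sqrt z+\sqrt{2r})^2$, so $y_r\ge\sqrt\Theta-\sqrt{2r}$. By the Cauchy–Schwarz inequality, $(\sqrt n+\sqrt m)^2\le0.9\,\Theta$. Since $0.9^{-1/2}>1.054$ and $\sqrt{2r}<0.002\sqrt m$, the claim follows. $\blacksquare$

**Lemma 4.** *Let $n\ge n_0$, $1/n\le s\le n^{-1/2}$ and $u\ge1$. Suppose that $r$ is $\rho$-regular.*

*(a)* $Q_s(r)\le C(s^2\rho^2\log n+u+s^2rm)$.

*(b) If $\rho\le C_2/s$, then $\min_qS_0(q)\le S_s(r)+C(Q_s(r)+u)/s$, where $C$ depends only on $C_2$.*

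**Proof.** Both claims are trivial for $r\in\{0,m\}$. Otherwise, write $a=a_r$.

(a) At most $N(a,\eta)^2$ pairs $i\le r<j$ have $\alpha_i-\alpha_j\le\eta$. Each pair with $\alpha_i-\alpha_j>\epsilon/16$ contributes $O(s^2)$. A dyadic decomposition gives
$$
Q_s(r)\le Cs^2rm+C\sum_{l\ge0:\ 2^ls\le\epsilon/8}4^{-l}\big(4^ls^2\rho^2+u\big),
$$
which proves (a).

(b) We average $S_0$ over nearby ranks with mean $r$. Let $q=\#\{i:\alpha_i>a'+sU\}$, where $U$ is uniform on $[0,1]$. Put
$$
\phi_i=\mathbb P_U(i\le q)=\min\{1,(\alpha_i-a')_+/s\}.
$$
By continuity, there is $a'\in[a-s,a]$ with $\sum_i\phi_i=r$. The numbers $d_i=\phi_i-\mathbf 1\{i\le r\}$ lie in $[-1,1]$, sum to zero, and vanish unless $|\alpha_i-a|\le s$. Hence
$$
\mathbb E_US_0(q)-S_s(r)=-\sum_id_i(\lambda_i-e^{2a})+2\sum_{i<j}\Big[(\phi_i-\phi_j)K_{ij}-\mathbf 1\{i\le r<j\}\,w_s(K_{ij})\Big].
$$
Call $i$ *near* if $|\alpha_i-a|\le2s$, and *far* otherwise. There are at most $C\sqrt u$ near indices. The first sum is therefore $O(\sqrt u\,ns)=O(u/s)$. Each pair of near indices contributes at most $1+1/s$ to the second sum, for a total of at most $Cu/s$.

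For a pair containing a far index, write the bracket as
$$
(d_i-d_j)K_{ij}+\mathbf 1\{i\le r<j\}\big(K_{ij}-w_s(K_{ij})\big).
$$
If such a pair has $i\le r<j$, then $\alpha_i-\alpha_j>2s$ and $sK_{ij}\le1$. So the second terms add up to at most $Q_s(r)/(2s)$. Because $\sum_id_i=0$, the first terms add up to
$$
\sum_{j\text{ far}}\ \sum_{i\text{ near}}d_i\big[\coth(\alpha_i-\alpha_j)-\coth(a-\alpha_j)\big]\le C\sqrt u\,s\sum_{j\text{ far}}\frac1{(\alpha_j-a)^2}.
$$
By regularity and a dyadic decomposition, the last sum is at most
$$
Cm+C\sum_{l\ge0}\frac{2^l+\sqrt u}{4^ls^2}\le\frac{C\sqrt u}{s^2}.
$$
Collecting the terms gives $\mathbb E_US_0(q)\le S_s(r)+C(Q_s(r)+u)/s$, which proves (b). $\blacksquare$
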